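\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\be}{\mathbf{e}}\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bd}{\mathbf{d}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bk}{\mathbf{k}}
\newcommand{\btheta}{\boldsymbol{\theta}}\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bphi}{\boldsymbol{\varphi}}
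\newcommand{\bpsi}{\boldsymbol{\psi}}\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\Lcal}{\mathcal{L}}\newcommand{\Ocal}{\mathcal{O}}\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\clk}{\mathrm{clk}}

\title{On the Uncomputability of the Convergence Rate of GD:\\ Adversarial Robustness with Three ReLU Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long Gradient Descent (GD) must run before a ReLU network reaches its eventual robustness margin, and prove that no computable bound exists. This already holds for a depth-2 network with three neurons, in a fixed input dimension, trained by full-batch GD with a constant step size on the exponential loss. For every Turing machine we construct a dataset on which GD, started from any small initialization in a fixed open cone, fits the data in one step and converges in direction to a KKT point of the max-margin problem. If the machine halts, the robustness margin eventually exceeds $1-\varepsilon$ times the best margin of any classifier. While the machine runs, the margin is at most $\varepsilon$ times this optimum. Hence it is undecidable whether GD becomes robust, the limit direction cannot be approximated, and with constant probability over a Gaussian initialization the waiting time outgrows every computable function. Three neurons is the threshold: for two, we give an explicit rate on every dataset. The proof uses the overshoots of GD at the kinks of one neuron to run a counter machine, and shows that the computation remains accurate forever although the updates vanish.
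\end{abstract}

\section{Introduction}

A classifier keeps changing after it has fit its training set, and the theory of implicit bias describes where it goes. For linear models the description is essentially complete. Gradient descent (GD) converges in direction to the max-margin separator, which can be computed from the data, and the margin converges at rate $\Ocal(1/\ln t)$ \cite{soudry,jt18}. For homogeneous networks, gradient flow (GF) converges in direction to a Karush-Kuhn-Tucker (KKT) point of a non-convex max-margin problem \cite{ll,jt20}. This theorem does not say which KKT point is reached, or when. Extending it to discrete time with convergence rates was listed as an open problem in \cite{jt20}.

Both questions matter for adversarial robustness, since a robust limit is useful only if training gets close to it. Smorodinsky, Gimpelson and Safran \cite{sgs} single out the convergence rate in non-linear models as a basic open problem, and solve a first case. For two ReLU neurons and two training points on the line, they show that the robustness margin of GD approaches its optimum at rate $\Theta(1/\ln t)$. One would like a theorem that covers larger networks and arbitrary data, even if its rate and its dependence on the data are much worse.

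In this paper, we show that no such theorem can provide a computable bound. We consider the depth-2, width-3 network
\begin{equation}\label{eq:arch}
\Phi(\btheta;\bx):=\relu{\ip{\bu}{\bx}}+\relu{\ip{\bv}{\bx}}-\relu{\ip{\bz}{\bx}},\qquad \btheta=(\bu,\bv,\bz)\in\reals^{3d}.
\end{equation}
As in \cite{sgs}, the output weights are fixed, and GD minimizes the exponential loss
\begin{equation}\label{eq:obj}
\Lcal(\btheta):=\frac1n\sum_{i=1}^n\exp\big(-y_i\Phi(\btheta;\bx_i)\big).
\end{equation}
We prove that, after the data is fit, GD can execute an arbitrary computation, and that the network becomes robust exactly when this computation halts. The training runs we construct satisfy all the conclusions of the asymptotic theory: the loss tends to zero and the direction converges to a KKT point. The step size is below the usual stability threshold, and the initialization ranges over an open set. Still, no algorithm can predict whether the network becomes robust, or bound the time this takes. With two neurons, in contrast, the limit solves a convex program and the rate is explicit.

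After discussing related work, we fix notation in Section~\ref{sec:prelims}. Section~\ref{sec:two} treats two neurons. Section~\ref{sec:dyn} explains how GD runs a counter machine, and Section~\ref{sec:main} states the main theorem, its consequences and its limitations. The proofs are in the appendices.

\subsection{Related work}

\paragraph{Implicit Bias and Robustness}
The results of \cite{ll,jt20} were extended to nearly homogeneous networks by Cai et al.\ \cite{cai}. For discrete time and non-smooth homogeneous networks, Schechtman and Schreuder \cite{ss} show that all limit directions are KKT points when the normalized margin stays bounded away from zero. Do, Jentzen and Kuckuck \cite{djk} prove directional convergence of GF for all definable $C^1$ objectives, and such flows enter and leave any definable set only finitely often \cite{nonosc}. These theorems about the limit direction do not supply computable rates. KKT points need not be local optima \cite{vss} and can be non-robust \cite{vys,frei}. We use a KKT point of this kind as a place where GD waits.

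\paragraph{Slow Margin Convergence}
The closest work is \cite{sgs}, whose lower bound on the number of iterations is exponential in the inverse accuracy. Ours exceeds every computable function of the dataset, at a fixed accuracy. Our upper bound for two neurons combines the logarithmically growing reference point of \cite{soudry} with the convexity inequality used in \cite{jt18}.

\paragraph{Hardness and Computational Universality}
Fitting a three-node threshold network is NP-complete \cite{br}. Chatziafratis, Roughgarden and Wang \cite{crw} show that online GD on a designed sequence of examples can simulate polynomial-space computations, and Abbe and Sandon \cite{as} emulate efficient learning algorithms by stochastic GD on designed networks. In those constructions the memory is limited by the size of the instance. Here the number of parameters is fixed, every step uses the same objective, and the memory is unbounded. The non-computability results of \cite{cah} concern networks for inverse problems with approximately specified inputs, whereas our data is rational and given exactly. Iterated piecewise affine maps, recurrent networks and spiking networks are known to be Turing complete \cite{kcg,sisont,maass}. We borrow from spiking networks, and from the programming language called the Waterfall Model, the idea of computing with a slow drift interrupted by threshold-triggered jumps. Our difficulty is that the jumps must be gradient steps of one loss, and that their sizes tend to zero.

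\section{Preliminaries and Notation}\label{sec:prelims}

\subsection{Notation and Terminology}
Vectors are bold, norms are Euclidean, and $\relu{a}=\max\{a,0\}$. A dataset is a list $S=((\bx_i,y_i))_{i=1}^n$ with $y_i\in\{\pm1\}$, in which points may repeat. We write $X=\max_i\norm{\bx_i}$. GD is the iteration $\btheta_{t+1}=\btheta_t-\eta\nabla\Lcal(\btheta_t)$, where the derivative of the ReLU at $0$ is taken to be $0$. A neuron is \emph{active} on $\bx$ if its inner product with $\bx$ is positive. The \emph{robustness margin} and its optimum are
\[
\gamma(\btheta):=\min_i\inf\{\norm{\Delta}:y_i\Phi(\btheta;\bx_i+\Delta)\le0\},\qquad
\gamma^\star:=\tfrac12\min_{y_i\ne y_j}\norm{\bx_i-\bx_j}.
\]
No classifier of any architecture has robustness margin above $\gamma^\star$, and the nearest neighbor rule attains it. He initialization \cite{he} draws the weights independently from $\mathcal N(0,2/d)$.

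\subsection{Preliminaries on KKT Conditions}
The max-margin problem is
\begin{equation}\label{eq:mm}
\min_{\btheta}\tfrac12\norm{\btheta}^2\quad\text{s.t.}\quad y_i\Phi(\btheta;\bx_i)\ge1\ \text{ for all }i.
\end{equation}
A feasible $\btheta$ is a \emph{KKT point} if it is a non-negative combination of Clarke subgradients of the functions $y_i\Phi(\cdot;\bx_i)$ whose constraints are tight. GD \emph{converges in direction} to $\btheta$ if $\btheta_t/\norm{\btheta_t}\to\btheta/\norm{\btheta}$.

\subsection{Preliminaries on Counter Machines}
A \emph{two-counter program} acts on two non-negative integers $c_1,c_2$. It has finitely many states, including $\mathrm{start}$ and $\mathrm{halt}$. Every state $q\ne\mathrm{halt}$ has a counter $c(q)$, a successor $q^+$, and one of three types. An \emph{increment} or a \emph{decrement} changes $c(q)$ by $1$ and moves to $q^+$. A \emph{test} moves to $q^+$ if $c(q)>0$, and to a state $q^0$ otherwise. By inserting extra states, we may assume that only positive counters are decremented, that $q^0\ne q^+$, and that distinct tests have distinct successors. Let $\mathrm{time}(M)\in\mathbb N\cup\{\infty\}$ be the running time of a Turing machine $M$ on the empty input.

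\begin{theorem}[Minsky \cite{minsky}]\label{thm:minsky}
There are a two-counter program $P$ and a computable map $M\mapsto N(M)\in\mathbb N$ such that $P$, started with counters $(N(M),0)$, executes at least $\mathrm{time}(M)$ instructions, and halts if and only if $M$ does.
\end{theorem}
We fix $P$ throughout. Constants that depend only on $P$ are called \emph{absolute}.

\section{Convergence of GD with Two Neurons}\label{sec:two}

We begin with the positive side. The network of \cite{sgs} is the following one, applied to inputs $(x,1)$.

\begin{theorem}\label{thm:two}
Consider GD on Equation~(\ref{eq:obj}) for the network $\relu{\ip\bu\bx}-\relu{\ip\bz\bx}$, with $\eta\le\min\{1,1/(2X^2)\}$. Suppose that every iterate classifies $S$ correctly. Then Problem~(\ref{eq:mm}) has a unique solution $\btheta^\star$. With $R=\norm{\btheta^\star}$, for all $t\ge1$,
\[
\left\|\frac{\btheta_t}{\norm{\btheta_t}}-\frac{\btheta^\star}{R}\right\|\le\frac{2\kappa_t}{R}
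\qquad\text{and}\qquad
\gamma(\btheta_t)\ge(1-3X\kappa_t)\,\gamma(\btheta^\star),
\]
where
\[
\kappa_t:=\frac{\norm{\btheta_0}}{\ln(1+\eta t)}+\sqrt{\frac{2+2R^2\ln(1+2nR^2)}{\ln(1+\eta t)}}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:two}, uses the fact that each point can be classified by only one of the two neurons. The loss therefore agrees with a convex function on the region of correct classification. We have not optimized the rate. What matters here is that both the limit and the bound can be computed from the input.

\section{The Optimization Dynamics of GD}\label{sec:dyn}

We now describe how the neuron $\bu$ of Equation~(\ref{eq:arch}) runs $P$. The dataset and the precise statements are in Appendix~\ref{app:dyn}.

\subsection{Overshooting at a kink}
Most of the weight of the dataset is on points whose margins grow like $m_t\approx\ln(1+\eta t)$. Add a negative point with small weight, in a direction $\bxi$, to which $\bz$ gives margin $km_t$. If $\ip\bu\bxi$ is positive, however slightly, the next step subtracts from $\bu$ a multiple of $\bxi$ proportional to $e^{-km_t}$. Otherwise the point has no effect on $\bu$. We call such a point a \emph{gate}, and say that it \emph{fires} when $\bu$ is active on it.

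These jumps shrink with time. However, the curvature of the loss on the heavy points shrinks the coordinates of $\bu$ as well, at rates that we can choose. When the rates match, the jumps have constant size in rescaled coordinates, up to summable errors. We use \emph{strong} gates with $k=4$ to move a token between states, and \emph{weak} gates with $k=4.41$ to change the counters. One unit of a counter becomes negligible relative to the token, which leaves room for arbitrarily large counter values.

\subsection{Running a counter machine}\label{subsec:gates}
The computation takes place in a subspace $V$ with orthonormal basis $(\be_j)_{j\in J}$. The index set $J$ consists of a clock $\clk$, an escape coordinate $*$, the counters $c_1,c_2$, the states of $P$, and two auxiliary states $q',q''$ for each state $q\ne\mathrm{halt}$. A gate is specified by a vector $\bmu$ and a threshold $\tau$, and has direction $\bxi=\bmu+\frac\tau{10}\be_\clk$. The gates are listed in Table~\ref{tab:gates}.

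\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Gate & $\bmu$ & $\tau$ & Present for\\
\midrule
slow & $\be_q-\be_{q'}$ & $1$ & each state $q\neq\mathrm{halt}$ of $P$\\
fast & $\be_{q'}-\be_{q''}$ and $\be_{q''}-\be_{q^+}$ & $1/2$ & each state $q\neq\mathrm{halt}$ of $P$\\
alarm & $-\be_c$ & $0$ & each counter $c$\\
jump & $\be_{q^+}+\be_{c(q)}-\be_{q^0}$ & $3/2$ & each test $q$\\
halting & $\be_{\mathrm{halt}}-2\be_*$ & $3$ & \\
\midrule
weak & $3\be_{q'}-\be_{c(q)}$ & $2$ & each increment $q$\\
weak & $3\be_{q'}+\be_{c(q)}$ & $2$ & each decrement or test $q$\\
weak & $3\be_{q''}-\be_{c(q)}$ & $2$ & each test $q$\\
\bottomrule
\end{tabular}
\caption{The gates. Those in the upper part are strong.}\label{tab:gates}
\end{table}

Let $\bY$ be the rescaled projection of $\bu$ on $V$, and let $\rho=Y_\clk/10$, which stays close to $-1$. A gate fires when $\ip\bmu\bY>\tau|\rho|$. A strong gate then subtracts $\bxi$ from $\bY$. A weak gate subtracts a tiny multiple of $\bxi$, which changes a counter by one unit. The counter value $a$ is stored as $a+\frac12$ units.

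The \emph{intended run} executes the instruction $q$ as follows. Apart from the clock, $\bY\approx\be_q-\be_*$. No gate fires while a weak drift raises $\rho$ to $-1$. Then a \emph{burst} of three consecutive steps moves the token along $q\to q'\to q''\to q^+$, updates the counter, and pushes $\rho$ back down. In a test, the counter is decremented at $q'$ and restored at $q''$. If its value was $0$, it is negative while the token is at $q''$, so the alarm fires. This \emph{raises} the counter to the scale of the token, and $\bY\approx\be_{q^+}+\be_{c(q)}-\be_*$. In a fourth step, the jump gate cancels the effect of the alarm and moves the token to $q^0$. When the token is at $\mathrm{halt}$, the halting gate takes the role of the slow gate.

\subsection{Escaping a non-robust KKT point}
The dataset contains two almost antipodal positive points $\bb,\bb'$, with $\bb$ parallel to $\be_*$. While $Y_*\approx-1$, the neuron $\bu$ is barely inactive on $\bb$. The neuron $\bv$ must then fit both points, which it cannot do robustly. The halting gate changes $Y_*$ to about $+1$. From that time on, $\bu$ receives gradient from $\bb$, and GD moves to a different KKT point, which is robust.

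\section{Uncomputably Slow Convergence to Robust Solutions}\label{sec:main}

\subsection{Robustness Encodes the Halting Problem}
The following is our main result.

\begin{theorem}\label{thm:main}
There are a dimension $d$, a non-empty open cone $\Ccal\subset\reals^{3d}$, and an algorithm with the following property. Given a Turing machine $M$ and rationals $\varepsilon\in(0,\frac12)$ and $\eta\in(0,1]$, the algorithm outputs a dataset $S$ in $\mathbb Q^d\times\{\pm1\}$ with $\eta\le1/(2X^2)$, and a rational $r_0>0$. For every $\btheta_0\in\Ccal$ with $\norm{\btheta_0}\le r_0$, GD with step size $\eta$ on Equations~(\ref{eq:arch},\ref{eq:obj}) satisfies:
\begin{enumerate}
\item Every iterate $\btheta_t$ with $t\ge1$ classifies $S$ correctly, $\Lcal(\btheta_t)\to0$, and GD converges in direction to a KKT point of Problem~(\ref{eq:mm}).
\item $\gamma(\btheta_t)\le\varepsilon\gamma^\star$ for all integers $1\le t\le\mathrm{time}(M)$.
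\item If $M$ halts, then $\gamma(\btheta_t)\ge(1-\varepsilon)\gamma^\star$ for all sufficiently large $t$.
\item A fixed coordinate of $\lim_t\btheta_t/\norm{\btheta_t}$ is at most $0.1$ if $M$ halts, and at least $0.9$ otherwise.
\end{enumerate}
\end{theorem}

The proof appears in Appendix~\ref{app:main}. The architecture and the cone do not depend on $M$, $\varepsilon$ or $\eta$. Since $\Ccal$ contains a rational ray, the undecidability of the halting problem gives the following at once.

\begin{corollary}
Fix rationals $\varepsilon\in(0,\frac12)$ and $\eta\in(0,1]$. No algorithm, given a rational dataset and a rational initialization, distinguishes the case that $\gamma(\btheta_t)\le\varepsilon\gamma^\star$ for all $t\ge1$ from the case that $\gamma(\btheta_t)\ge(1-\varepsilon)\gamma^\star$ for all large $t$. No algorithm approximates the limit direction to within $1/3$. Both statements hold under the promise that Item~1 of Theorem~\ref{thm:main} is satisfied.
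\end{corollary}

\subsection{No Computable Non-asymptotic Bound}
Because the initialization ranges over a fixed open cone, the lower bound survives random initialization.

\begin{corollary}\label{cor:he}
There is an absolute constant $p_0>0$ with the following property. Let $\varepsilon\in(0,\frac12)$ and $\eta\in(0,1]$ be rational, and let $f$ be any computable function from rational datasets to $\mathbb N$. Then there is a dataset $S$ such that, with probability at least $p_0$ over He initialization, Item~1 of Theorem~\ref{thm:main} holds, $\gamma(\btheta_t)\ge(1-\varepsilon)\gamma^\star$ for all large $t$, and yet
\[
\gamma(\btheta_t)\le\varepsilon\gamma^\star\qquad\text{for all }1\le t\le f(S).
\]
\end{corollary}

This does not exclude an asymptotic estimate such as $C/\ln t$ for the distance of the margin from its limit. It shows that no algorithm could bound $C$ and the time from which the estimate applies. By Theorem~\ref{thm:two}, three neurons are needed for this to happen.

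\subsection{Limitations}
Theorem~\ref{thm:main} is a worst-case result about GD in exact arithmetic. Its datasets are highly structured and contain many repeated points. The constant $p_0$ is very small, and Corollary~\ref{cor:he} pads the inputs with zeros so that He initialization is small on the relevant coordinates. We do not treat bias terms, trained output weights or the logistic loss. The theorem shows that computable rates for ReLU networks require assumptions beyond homogeneity, a small step size and perfect classification. Finding natural assumptions that suffice remains open.

\appendix

\section{Appendix-specific Notation}
For a step size $\eta\le1$, define
\[
m_0:=0,\qquad g_t:=\eta e^{-m_t},\qquad m_{t+1}:=m_t+g_t,\qquad \bar m_t:=\min\{m_t,1\}.
\]
Since $e^{m_{t+1}}\ge e^{m_t}+\eta$, we have $m_t\ge\ln(1+\eta t)\to\infty$. Comparing sums with integrals gives, uniformly in $\eta$,
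\begin{equation}\label{eq:sums}
\sum_{i<t}g_ie^{-m_i/2}=\Ocal(\bar m_t),\qquad \sum_{i\ge0}g_i(1+m_i)e^{-m_i/2}=\Ocal(1).
\end{equation}
The \emph{margin} of a point $(\bx,y)$ is $y\Phi(\btheta;\bx)$. Its \emph{force} on a neuron is its contribution to the GD update of that neuron.

\section{Auxiliary Lemmas}

The first lemma handles two scalar recursions. Both parts also hold on finite ranges of $t$.

\begin{lemma}\label{lem:rec}
Let $(a_t)$ be a non-negative sequence.
\begin{enumerate}
\item If $a_1\le m_1$ and $a_{t+1}\le a_t+\frac\eta2e^{-a_t}+\frac12g_t$ for $t\ge1$, then $a_t\le m_t$ for $t\ge1$.
\item If $a_0\le A\eta$ and $a_{t+1}\le(1-0.55g_t)a_t+Ag_te^{-m_t/2}$ for $t\ge0$, then $a_t\le50A\bar m_te^{-m_t/2}$ for $t\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part follows by induction, since $a\mapsto a+\frac\eta2e^{-a}$ is increasing on $[0,\infty)$. For the second, $b_t=e^{m_t/2}a_t$ satisfies $b_{t+1}\le(1-0.04g_t)b_t+2Ag_t$. Hence $b_t\le50A$, and also $b_t\le A\eta+2Am_t\le3Am_t$ for $t\ge1$.
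\end{proof}

The next lemma identifies the limit once the loss agrees with a convex function, and it allows summable perturbations.

\begin{lemma}\label{lem:convex}
Let $f_1,\dots,f_n$ be concave, positively $1$-homogeneous and $G$-Lipschitz. Let $F=\sum_i\pi_ie^{-f_i}$, where $\pi_i\ge\pi_0>0$, $\sum_i\pi_i\le W$ and $\eta WG^2\le1$. Suppose that for $t\ge t_0$,
\[
\min_if_i(\btheta_t)>0\qquad\text{and}\qquad\btheta_{t+1}\in\btheta_t-\eta\,\partial F(\btheta_t)+\boldsymbol\epsilon_t.
\]
Let $\btheta^\star$ be the point of minimal norm $R$ in the convex set $\{\min_if_i\ge1\}$. Then $D_t:=\norm{\btheta_t-m_t\btheta^\star}$ satisfies
\[
D_t\le D_{t_0}+\sum_{i=t_0}^{t-1}\norm{\boldsymbol\epsilon_i}+\sqrt{Cm_t},\qquad C:=2W+2R^2\ln(1+2R^2/\pi_0).
\]
\end{lemma}
\begin{proof}
Let $a=\min_if_i(\btheta_t)$. The point $\btheta_t/a$ lies in the convex set, so $\btheta^\star$ exists and $\ip{\btheta^\star}{\btheta_t}\ge aR^2$. Put $\mathbf c=m_{t+1}\btheta^\star$. Then
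\[
\norm{\btheta_t-\mathbf c}^2\le D_t^2+2g_tR^2(m_t-a)+g_t^2R^2.
\]
The subgradient $\mathbf s$ used at time $t$ satisfies $\eta\norm{\mathbf s}^2\le\eta G^2F(\btheta_t)^2\le F(\btheta_t)$. By convexity,
\[
\norm{\btheta_t-\eta\mathbf s-\mathbf c}^2\le\norm{\btheta_t-\mathbf c}^2-\eta F(\btheta_t)+2\eta F(\mathbf c).
\]
We have $\eta F(\mathbf c)\le Wg_t$ and $\eta F(\btheta_t)\ge\pi_0g_te^{m_t-a}$. Moreover, $2R^2x-\pi_0e^x\le2R^2(\ln(2R^2/\pi_0)-1)$ for all real $x$. Together these give $D_{t+1}\le\sqrt{D_t^2+Cg_t}+\norm{\boldsymbol\epsilon_t}$, and the claim follows by induction.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Let $f^{+1}(\btheta;\bx)=\ip\bu\bx-\relu{\ip\bz\bx}$ and $f^{-1}(\btheta;\bx)=\ip\bz\bx-\relu{\ip\bu\bx}$. Each $f^y$ is concave in $\btheta$, concave in $\bx$, and $\sqrt2\norm\bx$-Lipschitz in $\btheta$. If either of $f^y$ and $y\Phi$ is positive, then they are equal. Thus, with $f_i=f^{y_i}(\cdot;\bx_i)$, the feasible set of Problem~(\ref{eq:mm}) is the convex set $\{\min_if_i\ge1\}$, and every GD step is a subgradient step on $\frac1n\sum_ie^{-f_i}$. Lemma~\ref{lem:convex}, with $W=1$ and $\pi_0=1/n$, gives $\norm{\btheta_t/m_t-\btheta^\star}\le\kappa_t$. The bound on the direction follows.

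For the second bound, we may assume that $\kappa:=3X\kappa_t<1$. The concave function $f^{y_i}(\btheta^\star;\cdot)$ is at least $1$ at $\bx_i$, and non-negative on the ball of radius $\gamma(\btheta^\star)$ around $\bx_i$. It is therefore at least $\kappa$ on the ball of radius $(1-\kappa)\gamma(\btheta^\star)$. The network vanishes at the origin, so $\gamma(\btheta^\star)\le X$, and points in this ball have norm at most $2X$. Replacing $\btheta^\star$ by $\btheta_t/m_t$ changes the function there by at most $2\sqrt2X\kappa_t<\kappa$, so it stays positive. \qed

\section{Proofs for Section~\ref{sec:dyn}: The Optimization Dynamics of GD}\label{app:dyn}

In this appendix the loss is $\sum_\bx\pi_\bx e^{-y_\bx\Phi(\btheta;\bx)}$, with positive rational weights $\pi_\bx$, and the step size is small. Appendix~\ref{app:main} removes both conventions.

\subsection{The Dataset}
Let $\reals^d=\reals^6\oplus V$, where $\reals^6$ has basis $\be_1,\dots,\be_6$ and $V$ is as in Subsection~\ref{subsec:gates}. The unit vectors
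\[
\ba_1=\tfrac12(-\be_1+\be_2-\be_3-\be_4),\quad \ba_2=\tfrac13(\be_1+2\be_2+2\be_3),\quad \ba_3=\tfrac13(\be_1-2\be_2-2\be_4)
\]
satisfy $\ip{\ba_1}{\ba_2}=\ip{\ba_1}{\ba_3}=-\frac16$ and $\ip{\ba_2}{\ba_3}=-\frac13$. The vector $\bphi=40\be_\clk-\be_{c_1}-\be_{c_2}$ satisfies $\ip\bphi\bxi\ge1$ for every gate.

We choose sufficiently large absolute integers $K,B,K_1,K_2$, in this order. With $N=N(M)$, set
\[
\lambda=\frac{\varepsilon}{K_1},\qquad \nu=\frac{\varepsilon\lambda}2,\qquad L=\frac{2B}\nu,\qquad \omega=\Big(\frac{\varepsilon}{N+2}\Big)^{K_2}.
\]
We assume throughout that
\[
\omega^2\le\eta\le2\omega^2,\qquad\norm{\btheta_0}\le\omega^7.
\]
The constants in $\Ocal(\cdot)$ below do not depend on $t$, $\omega$ or $\btheta_0$, and are bounded by a fixed polynomial in $N$ and $1/\varepsilon$. A single $K_2$ therefore makes $\omega$ small enough for all our estimates. Define
\begin{gather*}
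\bpsi_2=\ba_2-\bphi/K,\qquad\bpsi_3=\ba_3+\bphi/K,\qquad\Psi=\norm{\bpsi_2}^2=\norm{\bpsi_3}^2,\qquad\bd_j=\be_j-(\varphi_j/K)\ba_3,\\
\bv^\circ=\bpsi_2+\frac{\be_5}{2\lambda},\qquad\bz^\circ=\bpsi_3-\frac{\be_5}{2\lambda},\qquad
\bzeta=\be_{\mathrm{start}}-10.2\,\be_\clk+\omega\big((N+\tfrac12)\be_{c_1}+\tfrac12\be_{c_2}\big).
\end{gather*}
Note that $\bd_j\perp\bpsi_3$ for $j\in J$. Let $\delta_j=2.1$ if $j$ is a counter, and $\delta_j=2$ otherwise. For a gate $\bxi$, let $k=4$ if it is strong and $k=4.41$ if it is weak, and put $\ell_{\bxi}=kK/\ip\bphi\bxi$. The dataset is given in Table~\ref{tab:data}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcl|ccc}
\toprule
Name & Points $\bx$ & Label & Total weight & $\ip{\ba_1}\bx$ & $\ip{\bv^\circ}\bx$ & $\ip{\bz^\circ}\bx$\\
\midrule
$\bu$-anchors & $\ba_1+\sum_{j\in J\setminus\{\clk\}}\pm\delta_j\be_j$ & $+$ & $1$ & $1$ & $-1/6$ & $-1/6$\\
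$\bv$-anchor & $\bpsi_2/\Psi$ & $+$ & $\Psi$ & $-1/6$ & $1$ & $-1/3$\\
$\bz$-anchors & $\bpsi_3/\Psi+\sum_{j\in J\setminus\{*\}}\pm\bd_j$ & $-$ & $\Psi$ & $-1/6$ & $-1/3$ & $1$\\
probes & $3\be_1\pm\lambda\be_5$ & $\pm$ & $1/(2\lambda^2)$ & $-3/2$ & $1\pm1/2$ & $1\mp1/2$\\
\midrule
$\bb$ & $B\be_*$ & $+$ & $\omega^2/B$ & $0$ & $0$ & $0$\\
$\bb'$ & $-B\be_*+\nu\be_4$ & $+$ & $\omega^2/B$ & $-\nu/2$ & $0$ & $-2\nu/3$\\
\midrule
each strong gate & $\ell_{\bxi}\bxi$ & $-$ & $\omega^2/\ell_{\bxi}$ & $0$ & $-4$ & $4$\\
each weak gate & $\ell_{\bxi}\bxi$ & $-$ & $\omega^3/\ell_{\bxi}$ & $0$ & $-4.41$ & $4.41$\\
drift & $5\ba_1+\be_\clk$ & $+$ & $100\omega^4$ & $5$ & $-5/6$ & $-5/6$\\
boot & $2\ba_2+\be_4+\be_6+\bzeta/L$ & $+$ & $L\omega^2$ & $-5/6$ & $2$ & $-4/3$\\
\bottomrule
\end{tabular}
\caption{The dataset. All choices of signs occur, and they share the weight of their row equally. The last three columns are exact for the probes, $\bb$, $\bb'$ and the gates. In the other rows they are the limits as $K\to\infty$.}\label{tab:data}
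\end{table}

We take $K$ so large that the limits in the table are accurate to within $1/100$, and that $|\ip\bphi\bx|\le K/100$ for every point that is not a gate. One more condition on $K$ appears in Lemma~\ref{lem:base}. We take $B$ so large that $|\ip{\be_*}\bx|\le B/100$ for every point other than $\bb,\bb'$. The gates, the drift point and the boot point are called \emph{light}.

The \emph{standard pattern} is the following activation pattern:
\begin{itemize}
\item $\bu$ is active on the $\bu$-anchors and on the drift point;
\item $\bv$ is active on the $\bv$-anchor, the probes, the boot point and $\bb'$;
\item $\bz$ is active on the $\bz$-anchors, the probes and the gates;
\item the activity of $\bu$ on the gates, and of $\bu$ and $\bv$ on $\bb$, is unrestricted, and all other pairs are inactive.
\end{itemize}

\begin{lemma}\label{lem:cone}
We have $\gamma^\star=\lambda$. Moreover, there is a non-empty open cone $\Ccal$, depending only on $P$, on which the standard pattern holds with the following modifications. No gate fires, $\bu$ is active on the boot point, only $\bu$ is active on $\bb'$, and exactly $\bv$ and $\bz$ are active on $\bb$.
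\end{lemma}
\begin{proof}
As $K_1\to\infty$, the points converge, uniformly in $\varepsilon$ and $N$, to a fixed finite configuration. In it, the probes are the only oppositely labeled points that coincide. Hence they are the closest such pair for large $K_1$, and $\gamma^\star=\lambda$.

By Table~\ref{tab:data}, the parameter
\[
\big(\ba_1+\be_6-\bphi/K-\be_*/B,\ \ \bpsi_2+\be_*/B,\ \ \bpsi_3+\be_*/B\big)
\]
has the required pattern, and all its pre-activations have absolute value at least $1/10$. The norms of the points are bounded by an absolute constant. So a ball of absolute radius around this parameter has the same pattern, and we let $\Ccal$ consist of the positive multiples of its points.
\end{proof}

From now on $\btheta_0\in\Ccal$. Call the $\bv$-anchor, the $\bz$-anchors and the probes \emph{base points}. Under the standard pattern, and also at time $0$, the margin of a base point $\bx$ is $\ip{\bk_\bx}{(\bv,\bz)}$. Here $\bk_\bx$ is $(\bx,0)$, $(0,\bx)$ or $y_\bx(\bx,-\bx)$, respectively. Let $\Sigma$ be the span of these vectors, and let $H=\sum\pi_\bx\bk_\bx\bk_\bx^\top$, where the sum is over the base points.

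\begin{lemma}\label{lem:base}
We have $\ip{\bk_\bx}{(\bv^\circ,\bz^\circ)}=1$ for all base points, and $\sum\pi_\bx\bk_\bx=(\bv^\circ,\bz^\circ)$. For large $K$, we have $H\succeq0.6I$ on $\Sigma$, and $\Sigma$ contains $(0,\be_j)$ for all $j\in J\setminus\{*\}$. The vectors $(\be_*,0)$ and $(\be_4,0)$ are orthogonal to $\Sigma$.
\end{lemma}
\begin{proof}
The first and last sentences follow by substitution. Averaging over the signs shows that $H$ is the sum of the outer squares of the vectors
\[
\frac{(\bpsi_2,0)}{\sqrt\Psi},\quad\frac{(0,\bpsi_3)}{\sqrt\Psi},\quad\sqrt\Psi\,(0,\bd_j)\ \ (j\ne*),\quad\frac{(\be_5,-\be_5)}{\sqrt2},\quad\frac3\lambda\cdot\frac{(\be_1,-\be_1)}{\sqrt2}.
\]
Dropping the factor $3/\lambda$ decreases $H$ and preserves its range $\Sigma$. As $K\to\infty$, the Gram matrix of the resulting vectors tends to the identity, except for the entries $\pm1/(3\sqrt2)$ between the last vector and the first two. The smallest eigenvalue of this limit is $2/3$. For large $K$, this proves the bound on $H$ and shows that the vectors are independent. By counting dimensions, $\bpsi_3$ and the $\bd_j$ span the same space as $\ba_3$ and the $\be_j$, $j\in J\setminus\{*\}$.
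\end{proof}

\subsection{The Activation Pattern Is Preserved}

The next proposition holds regardless of which gates fire. Write
\[
p_t=\ip{\bu_t}{\ba_1},\quad s_t=\ip{\bu_t}{\be_*},\quad\alpha_t=\ip{\bv_t}{\be_*},\quad\beta_t=\ip{\bv_t}{\bb'},\quad h_t=\eta\omega^2e^{-4m_t},
\]
and let $\br_t$ be the projection of $(\bv_t,\bz_t)-m_t(\bv^\circ,\bz^\circ)$ on $\Sigma$.

\begin{proposition}\label{prop:macro}
For every $t\ge1$:
\begin{enumerate}
\item[(a)] The standard pattern holds, all margins are positive, and the light points have margin at least $\frac32m_t$.
\item[(b)] We have $\norm{\br_t}=\Ocal(\omega^2e^{-m_t/2})$. For some $\chi_t\ge0$, and up to errors of norm $\Ocal(\omega^2\bar m_t)$,
\[
\bu_t=p_t\ba_1+s_t\be_*,\qquad\bv_t=m_t\bv^\circ+\alpha_t\be_*+\chi_t\be_4,\qquad\bz_t=m_t\bz^\circ.
\]
Moreover, $p_t\ge m_t-\Ocal(\omega^2\bar m_t)$, $\ -\Ocal(\omega^2\bar m_t)\le s_t\le m_t/B$, and $|\alpha_t|\le m_t/B$.
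\item[(c)] We have $s_1<0<\alpha_1$, and at least one of $s_t,\alpha_t$ is positive. Once $s_t>0$ it stays positive, and once $\alpha_t\le0$ it stays non-positive.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume (a) at times $1,\dots,t-1$. We prove (b) and (c) up to time $t$, and then (a) at time $t$. Since (a) contains no hidden constants, the constants in (b) do not grow in the induction.

At a time $i<t$, the forces of the light points are $\Ocal(\omega^2g_ie^{-m_i/2})$. At time $0$ this also bounds the forces of $\bb$ and $\bb'$. By Equation~(\ref{eq:sums}), the norms of all these forces and of $\btheta_0$ sum to $\Ocal(\omega^2\bar m_t)$.

\emph{The base points.} By Lemma~\ref{lem:base}, the forces of $\bb,\bb'$ on $\bv$ do not affect $\br_i$, and
\[
\br_{i+1}=\br_i+g_i\sum\pi_\bx\bk_\bx\big(e^{-\ip{\bk_\bx}{\br_i}}-1\big)+\Ocal(\omega^2g_ie^{-m_i/2}).
\]
While $\norm{\br_i}\le\omega$, the first two terms equal $(I-g_iH)\br_i+\Ocal(g_i\norm{\br_i}^2)$, which has norm at most $(1-0.55g_i)\norm{\br_i}$. Lemma~\ref{lem:rec} gives $\norm{\br_i}=\Ocal(\omega^2\bar m_ie^{-m_i/2})$ for $i\ge1$, so the condition $\norm{\br_i}\le\omega$ persists. The forces of the base points lie in $\Sigma$. This proves the expansions of $\bv_t$ and $\bz_t$, where $\chi_t$ is the total force of $\bb'$ on $\bv$ along $\be_4$.

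\emph{The neuron $\bu$.} The force of the $\bu$-anchors at time $i$ is
\begin{equation}\label{eq:uforce}
\eta A_i\Big(\ba_1-\sum_{j\in J\setminus\{\clk\}}\delta_j\tanh(\delta_ju_{i,j})\be_j\Big),\qquad A_i:=e^{-p_i}\prod_{j\in J\setminus\{\clk\}}\cosh(\delta_ju_{i,j}),
\end{equation}
where $u_{i,j}=\ip{\bu_i}{\be_j}$. Here $A_i\le1$, because $A_i$ is the average loss of correctly classified points. This force multiplies each $u_{i,j}$ by a factor in $[1-5\eta,1]$. The only other force on $\bu$ that is not yet bounded comes from $\bb$, and is parallel to $\be_*$. This gives the expansion of $\bu_t$.

We have $p_1=m_1+\Ocal(\omega^2\eta)$ and $p_{i+1}\ge p_i+\eta e^{-p_i}$ for $i\ge1$. The map $p\mapsto p+\eta e^{-p}$ is increasing and $1$-Lipschitz on $[0,\infty)$, so $p_t\ge m_t-\Ocal(\omega^2\eta)$. By Lemma~\ref{lem:cone}, $s_1=-h_0(1+\Ocal(\omega))$. At later times, apart from the contraction above, $s_i$ changes only through $\bb$ and the halting gate, and both increase it. Hence $s_t\ge s_1$, and positivity persists. For $i\geq1$ we also have
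\[
B\relu{s_{i+1}}\le B\relu{s_i}+Bh_0e^{-B\relu{s_i}}+\Ocal(\omega^2g_i),
\]
so $Bs_t\le m_t$ by Lemma~\ref{lem:rec}.

\emph{The points $\bb$ and $\bb'$.} By Lemma~\ref{lem:cone}, up to factors $1+\Ocal(\omega)$, we have $\alpha_1=h_0$, $\ip{\bv_1}{\be_4}=Lh_0$, and $\beta_1=(\nu L-B)h_0=Bh_0$. The coordinate $\ip{\bv_i}{\be_4}$ never decreases, and for $i\ge1$,
\[
\alpha_{i+1}=\alpha_i+h_0\big(\mathbf 1\{\alpha_i>0\}e^{-B(\alpha_i+\relu{s_i})}-e^{-\beta_i}\big).
\]
Thus $\beta_{i+1}\ge\beta_i+Bh_0(e^{-\beta_i}-1)\ge(1-Bh_0)\beta_i>0$. Similarly, $s_i\le0<\alpha_i$ implies $\alpha_{i+1}\ge(1-Bh_0)\alpha_i>0$, while $\alpha_i\le0$ implies $\alpha_{i+1}<0$. This proves (c).

Both sequences $a_i=B\relu{\alpha_i}$ and $a_i=\beta_i$ satisfy $a_{i+1}\le a_i+\Ocal(h_0)e^{-a_i}+\Ocal(\omega^2g_i)$. By Lemma~\ref{lem:rec}, both are at most $m_i$. Since $-B\alpha_t\le\beta_t$, we get $|\alpha_t|\le m_t/B$, which completes (b). Finally, $\ip{\bz_1}{\be_*}<0$, and afterwards this coordinate changes only through the halting gate, which decreases it. So $\bz$ is inactive on $\bb$, and $\bb$ has positive margin by (c).

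\emph{The pattern at time $t$.} On $\bb'$, the neuron $\bv$ is active because $\beta_t>0$. By (b), the pre-activations of $\bu$ and $\bz$ there are at most $-\nu m_t/2+\Ocal(\omega^2m_t)<0$. For the remaining points, substitute (b) in Table~\ref{tab:data}. The terms $s_t\be_*$ and $\alpha_t\be_*$ change a pre-activation by at most $m_t/100$. The term $\chi_t\be_4$ contributes a non-positive amount where $\bv$ should be inactive, and a non-negative amount where it should be active. It contributes zero on the probes. The table now gives the standard pattern and positive margins. The margins of the gates, the drift point and the boot point are at least $3.9m_t$, $4.9m_t$ and $1.9m_t$, respectively.
\end{proof}

\subsection{The Simulation Never Loses Accuracy}

\begin{proposition}\label{prop:sim}
Let $T\in\mathbb N\cup\{\infty\}$ be the first time at which the halting gate fires. Up to time $T$, the gates fire as in the intended run of $P$ from $(N,0)$. In particular, $T\ge\mathrm{time}(M)$, and $T<\infty$ if and only if $M$ halts. Moreover, $s_t<0$ for all integers $1\le t\le T$, and $s_{T+1}>0$ if $T<\infty$.
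\end{proposition}
\begin{proof}
Put $\omega_t=\omega e^{-0.41m_t}$ and $E_t=\omega^2e^{-m_t/2}$, so that $g_t\le2E_t$. For $t\ge1$, $j\in J$ and a counter $c$, define
\[
Y_{t,j}=\frac{u_{t,j}}{h_{t-1}},\qquad Z_{t,c}=\frac{Y_{t,c}}{\omega_{t-1}},\qquad\rho_t=\frac{Y_{t,\clk}}{10}.
\]
At time $0$, the boot point and $\bb'$ add $h_0\bzeta$ and $-h_0\be_*$ to the $V$-component of $\bu$, up to factors $1+\Ocal(\omega^7)$. The drift point adds $\Ocal(\omega^2h_0)\be_\clk$, and $\norm{\btheta_0}\le\omega^3h_0$. Hence, up to errors $\Ocal(\omega)$,
\[
\bY_1=\be_{\mathrm{start}}-\be_*-10.2\,\be_\clk,\qquad Z_{1,c_1}=N+\tfrac12,\qquad Z_{1,c_2}=\tfrac12.
\]

Call a time $t\ge1$ \emph{accurate} if the earlier firings followed the intended run and the following conditions hold.
\begin{itemize}
\item $\rho_t\in[-1.05,-0.99]$.
\item Apart from the clock, $\bY_t$ is within $\sqrt\omega$ of $\be_j-\be_*$, where $j$ is the position of the token. If a counter $c$ is raised, we use $\be_j+\be_c-\be_*$ instead.
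\item For each counter $c$ that is not raised, $Z_{t,c}$ is within $\sqrt\omega$ of its intended value plus $\frac12$.
\end{itemize}
Time $1$ is accurate. Suppose that the times $1,\dots,t$ are accurate, where $t\le T$.

\emph{The one-step equations.} At these times $\norm{\bY_i}\le20$, so the product in Equation~(\ref{eq:uforce}) is $1+\Ocal(h_i^2)$. Therefore, for $0\le i\le t$,
\[
p_{i+1}-m_{i+1}=(p_i-m_i)+g_i\big(e^{-(p_i-m_i)}-1\big)+\Ocal(g_iE_i).
\]
As in the bound on $\br_i$, Lemma~\ref{lem:rec} gives $p_t=m_t+\Ocal(E_t)$. So the $\bu$-anchors multiply $u_{t,j}$, for $j\ne\clk$, by $1-\delta_j^2g_t+\Ocal(g_tE_t)$.

Let $\bx$ be a gate other than the halting gate. Then $(0,\bx)\in\Sigma$, so $\ip{\bz_t}\bx=km_t+\Ocal(E_t)$ by Proposition~\ref{prop:macro}. Also $\ip{\bu_t}\bx=\Ocal(h_t)$. If the gate fires, its force on $\bu$ is thus $-h_t(1+\Ocal(E_t))\bxi$ when it is strong, and $-h_t\omega_t(1+\Ocal(E_t))\bxi$ when it is weak. For the halting gate, the same holds with $\Ocal(\omega^2)$ in place of $\Ocal(E_t)$.

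The change of scale between two consecutive steps is $e^{4g_{t-1}}$ for $\bY$ and $e^{4.41g_{t-1}}$ for $Z$. Since $g_{t-1}=g_t+\Ocal(g_t^2)$, it cancels the contraction, whose rates are $\delta_j^2=4$ and $\delta_j^2=4.41$, up to $\Ocal(g_tE_t)$. For $t<T$, a state or escape coordinate $j$, and a counter $c$, we obtain
\begin{align}
Y_{t+1,j}&=(1+\Ocal(g_tE_t))Y_{t,j}-\sum_{\rm strong}(1+\Ocal(E_t))\mu_j+\sum_{\rm weak}\Ocal(\omega_t),\label{eq:Y}\\
Z_{t+1,c}&=(1+\Ocal(g_tE_t))Z_{t,c}-\sum_{\rm weak}(1+\Ocal(E_t))\mu_c-\sum_{\rm strong}\frac{1+\Ocal(E_t)}{\omega_t}\mu_c,\label{eq:Z}\\
\rho_{t+1}&=\rho_t+\sigma_tg_t-\sum_{\rm strong}(1+\Ocal(E_t))\frac\tau{100}+\sum_{\rm weak}\Ocal(\omega_t),\label{eq:rho}
\end{align}
where the sums are over the gates that fire at time $t$. In the last equation, the rescaling and the drift point give
\[
\sigma_t=4\rho_t+10\omega^2/\eta+\Ocal(\omega^2)\in[\tfrac12,7].
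\]

\emph{The correct gates fire.} A gate fires exactly when $\ip\bmu{\bY_t}>\tau|\rho_t|$. Up to $\Ocal(\sqrt\omega)$, Table~\ref{tab:gates} gives the following values of $\ip\bmu{\bY_t}$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
& slow & halting & fast & jump & weak\\
\midrule
threshold $\tau$ & $1$ & $3$ & $1/2$ & $3/2$ & $2$\\
when the gate is enabled & $1$ & $3$ & $1$ & $2$ & $3$\\
otherwise, at most & $0$ & $2$ & $0$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Here a gate is enabled if the token is at the state that has a positive coefficient in $\bmu$. For a jump gate we also require that its counter is raised. A counter is raised only right after a test, and distinct tests have distinct successors, so only the intended jump gate is enabled.

The fast, jump and weak gates therefore fire exactly when intended. An alarm fires exactly when $Z_{t,c}<0$, that is, at $q''$ during a test of a counter with value $0$. An enabled slow or halting gate fires when $\rho_t$ exceeds a level $-1+\Ocal(\sqrt\omega)$.

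By Equation~(\ref{eq:rho}), $\rho$ increases by between $g_t/2$ and $7g_t$ in each step of a waiting period. Since $\sum_tg_t=\infty$, an accurate waiting period must end, and it ends at $\rho=-1+\Ocal(\sqrt\omega)$. The first three steps of the burst lower $\rho$ by $0.02+\Ocal(\omega)$ in total, and a fourth step lowers it by $0.015+\Ocal(\omega)$. Hence no slow or halting gate fires together with a jump gate, and $\rho$ stays in $[-1.05,-0.99]$. It also follows that $m$ increases by at least $1/1000$ in every waiting period. Consequently,
\begin{equation}\label{eq:rare}
\text{the $l$-th burst starts at a time $i$ with } m_i\ge l/1000.
\end{equation}

\emph{The errors are summable.} Let $t<T$. By Equation~(\ref{eq:rare}), the intended counter values at time $i$ are $\Ocal(1+m_i)$. We bound the total error accumulated in Equations~(\ref{eq:Y},\ref{eq:Z}) up to time $t+1$. It has three sources.
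\begin{enumerate}
\item The factors $1+\Ocal(g_iE_i)$, except on a raised counter, contribute $\Ocal\big(\sum_ig_iE_i(1+m_i)\big)$. This is $\Ocal(\omega^2)$ by Equation~(\ref{eq:sums}).
\item An alarm at time $i$ is followed by a jump at time $i+1$. Including the factor that acts on the raised counter, their net effect on $Z$ is
\[
\frac{1+\Ocal(E_i)}{\omega_i}-\frac{1+\Ocal(E_i)}{\omega_{i+1}}=\Ocal\Big(\frac{E_i}{\omega_i}\Big)=\Ocal(\omega e^{-0.09m_i}),
\]
because $\omega_{i+1}/\omega_i=1+\Ocal(g_i)$.
\item All remaining errors of a burst that starts at time $i$ are $\Ocal(E_i+\omega_i)=\Ocal(\omega e^{-0.09m_i})$.
\end{enumerate}
By Equation~(\ref{eq:rare}), the last two sources are dominated by a geometric series with sum $\Ocal(\omega)$. Thus, at time $t+1$, the state and escape coordinates of $\bY$ are within $\Ocal(\omega)$ of their intended values. The same holds for $Z_{t+1,c}$ if $c$ is not raised, and then $Y_{t+1,c}=\omega_t\,\Ocal(1+m_t)=\Ocal(\omega)$. If $c$ has just been raised, then $Y_{t+1,c}=1+\Ocal(\omega)$ by Equation~(\ref{eq:Z}). These errors are below $\sqrt\omega$, so time $t+1$ is accurate.

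By induction, all times up to $T$ are accurate, and $s_t<0$ at these times. Each burst executes one instruction of $P$, so the claims about $T$ follow from Theorem~\ref{thm:minsky}. If $T<\infty$, the halting gate adds $2+\Ocal(\omega^2)$ to $Y_{T,*}=-1+\Ocal(\omega)$, and therefore $s_{T+1}>0$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
We first prove the four items in the setting of Appendix~\ref{app:dyn}.

\emph{Item 1.} Correct classification is part of Proposition~\ref{prop:macro}(a). By parts (a) and (c), the activation pattern on the points that are not light is constant from some time $t_0$. From then on, their margins are linear functions $f_i$ of $\btheta$, and the forces of the light points are summable. Lemma~\ref{lem:convex} applies because $\omega$ is small, and gives
\[
\btheta_t/m_t\longrightarrow\btheta^\star=(\bu^\star,\bv^\star,\bz^\star),
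\]
where $\btheta^\star$ is the point of minimal norm at which all $f_i\ge1$. By continuity and homogeneity, $f_i(\btheta^\star)$ is the actual margin of the corresponding point at $\btheta^\star$, and the light points have margin at least $\frac32$ there. So $\btheta^\star$ is feasible for Problem~(\ref{eq:mm}), and the loss tends to $0$.

By its minimality, $\btheta^\star$ is a non-negative combination of the gradients of the tight $f_i$. A neuron that is eventually active on a point has a non-negative limiting pre-activation, and one that is eventually inactive has a non-positive one. Hence these gradients are Clarke subgradients of the margins at $\btheta^\star$, and $\btheta^\star$ is a KKT point.

\emph{Item 2.} Let $1\le t\le T$. Then $s_t<0$ by Proposition~\ref{prop:sim}, so $\alpha_t>0$ by Proposition~\ref{prop:macro}(c). The input $\bx=-B\be_*+\nu\ba_3$ is within distance $2\nu$ of the positive point $\bb'$. By Proposition~\ref{prop:macro}(b),
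\[
\ip{\bu_t}\bx\le-\tfrac16\nu m_t+\Ocal(\omega^2m_t)<0,\qquad\ip{\bv_t}\bx\le-\tfrac13\nu m_t+\Ocal(\omega^2m_t)<0.
\]
Thus $\Phi(\btheta_t;\bx)\le0$ and $\gamma(\btheta_t)\le2\nu=\varepsilon\gamma^\star$. The item follows since $T\ge\mathrm{time}(M)$.

\emph{Item 3.} Suppose that $M$ halts. Then $\bu$ is active on $\bb$ at all times after $T$. The eventual constraint for $\bb$ is therefore $\ip\bu\bb\ge1$ or $\ip{\bu+\bv}\bb\ge1$. In both cases, all $f_i$ are at least $1$ at the point
\[
\Big(\big(1+\tfrac4B\big)\ba_1+\tfrac2B\be_*,\ \ \bv^\circ-\tfrac1B\be_*,\ \ \bz^\circ\Big).
\]
Hence $\norm{\btheta^\star}^2\le\frac1{2\lambda^2}+4$. Adding the two probe constraints gives $v^\star_5-z^\star_5\ge1/\lambda$, so $(v^\star_5)^2+(z^\star_5)^2\ge\frac1{2\lambda^2}$. The squares of all other coordinates thus sum to at most $4$, and
\[
\norm{\bu^\star}+\norm{\bv^\star}+\norm{\bz^\star}\le2+\sqrt{\lambda^{-2}+8}\le\lambda^{-1}+5.
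\]
The Lipschitz constant of $\Phi(\btheta;\cdot)$ is at most $\norm\bu+\norm\bv+\norm\bz$, and all margins at $\btheta^\star$ are at least $1$. Therefore
\[
\liminf_{t\to\infty}\gamma(\btheta_t)\ge\frac{\lambda}{1+5\lambda}>(1-\varepsilon)\gamma^\star.
\]

\emph{Item 4.} We use the coordinate $v_4$. If $M$ halts, the preceding bounds give $v_4^\star/\norm{\btheta^\star}\le2\sqrt2\lambda\le0.1$. Otherwise $\bu$ is never active on $\bb$, and adding the constraints for $\bb$ and $\bb'$ gives $v^\star_4\ge2/\nu$. In this case all $f_i$ are at least $1$ at $(\ba_1,\ \bv^\circ+\frac1B\be_*+\frac2\nu\be_4,\ \bz^\circ)$, so $\norm{\btheta^\star}^2\le\frac4{\nu^2}+\frac1{2\lambda^2}+4$. Since $\nu\le\lambda/4$, we obtain $v_4^\star/\norm{\btheta^\star}\ge0.9$.

\emph{Removing the weights and prescribing the step size.} Let $\eta_0$ be the step size given to the algorithm, and let $W$ be the total weight in Table~\ref{tab:data}. Choose a rational $a>0$ such that $\eta:=\eta_0a^2/W\in[\omega^2,2\omega^2]$. Form $S$ by multiplying every point by $a$ and repeating it a number of times proportional to its weight. We have $\Phi(\btheta;a\bx)=\Phi(a\btheta;\bx)$. So if $\btheta_t$ is GD on Equation~(\ref{eq:obj}) with step size $\eta_0$, then $a\btheta_t$ is GD on the weighted loss with step size $\eta$. The rescaling preserves $\gamma/\gamma^\star$, the cone $\Ccal$ and the KKT directions. Moreover, $\eta_0X^2=\Ocal(\eta W)\le\frac12$. We output $S$ and $r_0=\omega^7/a$. Both are rational, and are computed from $N(M)$, $\varepsilon$ and $\eta_0$ by the formulas above. \qed

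\subsection{Proof of Corollary~\ref{cor:he}}
Given $M$, take the dataset of Theorem~\ref{thm:main} and pad its points with zeros to the dimension $d'=\max\{d,\lceil12d/r_0^2\rceil\}$. Call the result $S_M$. The weights on the new coordinates never change, and do not affect the other weights. They vanish in the limit of $\btheta_t/m_t$, so Items~1 and~3 remain valid. The perturbation used for Item~2 is still available.

Under He initialization, the original $3d$ weights form an isotropic Gaussian vector with expected squared norm $6d/d'\le r_0^2/2$. Its norm is at most $r_0$ with probability at least $\frac12$. Its direction is independent of its norm, and lies in $\Ccal$ with a positive absolute probability, which we call $2p_0$. Hence Items~1--3 hold with probability at least $p_0$.

The map $M\mapsto f(S_M)$ is computable. If it bounded the running time of every halting machine, the halting problem would be decidable. So some machine satisfies $f(S_M)<\mathrm{time}(M)<\infty$, and $S=S_M$ has the required properties. \qed

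\end{document}
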